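# Concavity Sets the Price of Learning: Anytime Guarantees for General Welfare Objectives in Improving Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Improving Multi-Armed Bandit (IMAB) problem, the capability of each of $k$ arms is an unknown concave function of the number of pulls it has received. The model is used to study disparity between communities, yet its competitive theory concerns objectives that are maximized by giving every pull to one arm. We allow any continuous, monotone, homogeneous objective $W$ of the capabilities. We show that its difficulty is governed by one number: the largest ratio $\rho(W)$ between the concave envelope of $W$ and $W$ itself.

We give a deterministic anytime algorithm that is $O(\rho(W))$-competitive at every horizon $T\ge 2k$. Among deterministic algorithms, this is optimal up to a constant for *every* $W$, provided the curves need only have diminishing average returns, or the observations carry a fixed amount of multiplicative noise. For exactly observed concave curves it is optimal up to $O(\log k)$, and up to a constant for a class that includes all convex and all concave objectives. In particular, max-min, Nash and Gini welfare all have competitive ratios independent of $k$.

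We also determine the randomized competitive ratio of every convex objective up to a constant. Finally, we answer the question of Patil, Nair, Ghalme and Khan on single-peaked bandits. The optimal anytime ratios are $\Theta(k)$ deterministically and $\Theta(\sqrt k)$ with randomization, and both are compatible with sublinear policy regret on every instance.

## 1 Introduction

Decisions about who receives training, funding or employment change what the recipients can do later. The IMAB problem of Heidari, Kearns and Roth [7] is a basic model of this effect. An arm is a community, a pull is an opportunity, and the $n$-th pull of arm $i$ raises its capability to $f_i(n)$, which is also the reward of that pull. The curves are increasing and concave, and can be learned only by investing in them.

Patil, Nair, Ghalme and Khan [13] asked whether a decision-maker who does not know the horizon can earn high reward and also reduce disparity. They showed that the deterministic competitive ratio for cumulative reward is $\Theta(k)$, using an algorithm under which every arm eventually approaches its potential. Randomization lowers the ratio to $\Theta(\sqrt k)$ [4, 9].

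These results say little about disparity at any finite time. Consider two arms with $f_1(n)=n/T$ and $f_2(n)=n/T^2$ for $n\le T$. The algorithm of [13] pulls the second arm only twice in the first $T$ steps, so the lower capability is $2/T^2$. It could have been $(T-1)/T^2$. A finite-time theory must therefore judge the whole vector of capabilities, and different decision-makers will judge it by different welfare functions. We ask which of these objectives can be pursued without knowing the curves or the horizon, and at what cost.

**Our Results.** Let $\widehat W$ be the concave envelope of the objective $W$. We call $\rho(W)=\sup\widehat W/W$ its *concavity gap*. It always lies in $[1,k]$.

1. *The gap determines the deterministic competitive ratio* (Theorems 1 and 3). For every $W$, the optimal ratio is $\Theta(\rho(W))$ on curves with diminishing average returns. The same holds for IMAB at any fixed positive level of multiplicative noise. For noiseless IMAB the ratio lies between $\Omega(\rho(W)/\log k)$ and $O(\rho(W))$, and the logarithm disappears for geometrically convex $W$.
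2. *Concave welfare is easy.* Every concave objective has a constant anytime ratio. For IMAB our bound tends to $e/(e-1)$ as $T/k$ grows. Any number of jointly feasible concave welfare targets can be met within one constant factor (Corollary 4).
3. *A second parameter determines the randomized ratio of every convex objective* (Theorems 2 and 9). This *hiding number* $\eta(W)$ lies between $\sqrt{\rho(W)}$ and $\rho(W)$.
4. *Single-peaked rewards are no harder than improving ones* (Theorem 10). This settles the open problem in [13].

For noiseless IMAB and $T\ge2k$, the optimal ratios are as follows.

| Objective | Deterministic | Randomized |
|---|---|---|
| Any concave $W$, including $p$-means with $p\le1$ | $\Theta(1)$ | $\Theta(1)$ |
| $p$-mean, $1\le p\le\infty$ | $\Theta(k^{1-1/p})$ | $\Theta(k^{(p-1)/(2p-1)})$ |
| Any convex $W$ | $\Theta(\rho(W))$ | $\Theta(\eta(W))$ |
| Any $W$ | $\rho(W)$, up to $O(\log k)$ | $O(\rho(W))$ |

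Thus the polynomial lower bounds known for IMAB come from objectives that reward concentration. The $\Theta(k)$ bound of [13] is one endpoint of a family whose ratio falls to a constant as aversion to inequality increases (Corollary 5). We also obtain a finite-time form of the alignment between reward and fairness proposed in [13]: one anytime algorithm is $O(\sqrt k)$-competitive for reward and $O(1)$-competitive for any chosen concave welfare function (Corollary 11).

### 1.1 Related Work

Heidari et al. [7] proved asymptotically sublinear policy regret for IMAB with a known horizon. Lindner, Heidari and Krause [10] did the same for single-peaked rewards. Neither paper bounds the competitive ratio.

Following [13], Blum and Ravichandran [4] proved a randomized lower bound of $\sqrt k/3$ and an upper bound of $O(\sqrt k\log k)$. They also considered the largest single reward and multiplicative noise. Blum, Garicano, Ravichandran and Sharma [3] improved the exponent under stronger curvature assumptions. Li [9] removed the logarithm, including for unknown horizons, and clarified the range of horizons on which the deterministic bound holds. In these competitive analyses the benchmark is a single arm. Ours may divide its pulls among all arms, and their capabilities may be complements.

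Welfare objectives have been studied for stationary rewards [8, 12] and for goods that arrive online with visible values [2, 14]. Those models do not involve an unknown response to accumulated investment.

We use several ideas from earlier work. The ledger in Algorithm 1 is in the spirit of the linear programming approach of Cicalese and Laber [6] to priced information [5]. Theorem 3(c) uses the classical greedy analysis of [11]. The logarithmic curves in Theorem 1 correspond to the exponential prices of online packing [1]. Theorem 2 is a weighted version of the hidden-arm construction in [4]. Sampling arms, and splitting the analysis according to whether the sample contains competitive decoys, appears in [9]. Optimistic linear extrapolation comes from [7, 10, 13].

## 2 Model and Preliminaries

All vectors are nonnegative. We write $|x|=\sum_i x_i$, $x(S)=\sum_{i\in S}x_i$ and $t_+=\max(t,0)$, and $\mathbf e_i$ is a unit vector. Inequalities, products, quotients and roots of vectors are coordinatewise, and $x\cdot y$ is the inner product.

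**Model and Problem Definition.** Arm $i\in[k]$ has a nondecreasing curve $g_i:\{0,1,\dots\}\to\mathbb R_+$ with $g_i(0)=0$. The curves are fixed in advance, and the $n$-th pull of arm $i$ reveals $g_i(n)$. We use two classes of curves.

- $\mathcal M$, *diminishing marginal returns*: $g_i(n)-g_i(n-1)$ is nonincreasing. This is IMAB, with $g_i=f_i$.
- $\mathcal A$, *diminishing average returns*: $g_i(n)/n$ is nonincreasing. This class contains $\mathcal M$.

Under *noise* $\gamma>1$, the pull reveals only an adversarially fixed number in $[g_i(n),\gamma g_i(n)]$. Up to scaling, this is the observation model of [4, 9].

An *objective* is a known function $W:\mathbb R_+^k\to\mathbb R_+$ that is continuous, nondecreasing, not identically zero, and homogeneous: $W(ty)=tW(y)$ for $t\ge0$. It need not be symmetric. Examples are the $p$-means $M_p(y)=(\frac1k\sum_i y_i^p)^{1/p}$, which include the minimum, Nash welfare and the maximum as limits.

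**Performance Metrics.** For an integer allocation $n$, write $g(n)=(g_i(n_i))_i$. If $N$ is the algorithm's allocation after $T$ pulls, then
$$\mathtt{ALG}(T)=W(g(N)),\qquad \mathtt{OPT}(T)=\max_{|n|\le T}W(g(n)).$$
The competitive ratio $\mathtt{CR}(T)$ is the least $c$ such that $\mathtt{OPT}(T)\le c\,\mathbb E[\mathtt{ALG}(T)]$ on all instances of the class. Our algorithms do not know $T$. Our lower bounds hold even for algorithms that do. We generally assume $T\ge2k$, which leaves time to inspect every arm. Constants are not optimized.

**The Concavity Gap.** Define
$$\widehat W(y)=\sup\Big\{\sum_r W(z^r):\ \sum_r z^r=y\Big\},\qquad \rho(W)=\sup_{y>0}\frac{\widehat W(y)}{W(y)},$$
where the sums are finite. The envelope $\widehat W$ is a concave objective, and $W\le\widehat W\le\rho(W)W$. Concave objectives have gap $1$. For $p\ge1$ the gap of $M_p$ is $k^{1-1/p}$, and the gap of the $m$-th smallest coordinate is $m$. Appendix A verifies these facts.

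For prices $w>0$, let $\mathrm{Cost}(w)=\min\{w\cdot z:W(z)\ge1\}$. Homogeneity gives $\mathrm{Cost}(w)W(z)\le w\cdot z$. Summing over a decomposition of $z$ gives
$$\mathrm{Cost}(w)\,\widehat W(z)\le w\cdot z\qquad\text{for all }z.\tag{1}$$

**The Hiding Number.** Suppose $W$ is convex. Arms with $W(\mathbf e_i)=0$ do not affect $W$, so we delete them and rescale the rest to have $W(\mathbf e_i)=1$. Then $\widehat W(y)=|y|$. Let $\eta(W)$ be the supremum of all $r\ge1$ for which some vector $c$ satisfies
$$|c|=r,\qquad W(y)\le 1/r\quad\text{whenever }y\le c\text{ and }|y|\le1.\tag{2}$$

**Single-Peaked Rewards.** A reward function $f_i$ with values in $[0,1]$ and $f_i(0)=0$ is *single-peaked* [10] if it is nondecreasing and concave on $\{0,\dots,m_i\}$ and nonincreasing afterwards. We allow $m_i=\infty$. Put $\mathtt{Rew}_i(n)=\sum_{j\le n}f_i(j)$. Then
$$f_i(n)/n\quad\text{and}\quad \mathtt{Rew}_i(n)/n^2\quad\text{are nonincreasing.}\tag{3}$$
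The first claim is immediate. For the second, $\mathtt{Rew}_i(n)/\sum_{j\le n}j$ is a running weighted average of the nonincreasing sequence $f_i(j)/j$, and $(n+1)/(2n)$ decreases. Hence $\sqrt{\mathtt{Rew}_i}\in\mathcal A$.

## 3 Lower Bounds

Call $W$ *geometrically convex* if $W(\sqrt{yy'})^2\le W(y)W(y')$ for all $y,y'$. This class contains all convex objectives and is closed under sums, maxima and weighted geometric means.

**Theorem 1.** *Let $W$ be any objective and let $T\ge2k$. Every deterministic algorithm satisfies:*

*(a) $\mathtt{CR}(T)\ge\rho(W)/3$ on $\mathcal A$;*

*(b) $\mathtt{CR}(T)\ge(1-1/\gamma)\rho(W)/3$ on $\mathcal M$ with noise $\gamma$;*

*(c) $\mathtt{CR}(T)\ge\rho(W)/(4\ln(k+1))$ on $\mathcal M$;*

*(d) $\mathtt{CR}(T)\ge\rho(W)/16$ on $\mathcal M$, if $W$ is geometrically convex.*

The adversary holds the algorithm near a point $y$ at which the gap is large. It then continues each curve linearly beyond the last observation. The prices of further growth are low enough that, by (1), the optimum can afford a value comparable to $\widehat W(y)$.

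**Theorem 2.** *If $W$ is convex, every randomized algorithm has $\mathtt{CR}(T)\ge\eta(W)/2$ on $\mathcal M$, for every $T$.*

Both proofs are in Appendix B.

**Round Robin.** Equal treatment is far from optimal even when $\rho(W)=1$. Take $W=\min$, one arm with $g(n)=n/T$, and $k-1$ arms that equal $1$ from their first pull. Round robin obtains at most $\lceil T/k\rceil/T$, while the optimum is $(T-k+1)/T$. Its ratio is therefore $\Omega(k)$.

## 4 Optimal Algorithms

### 4.1 The Main Algorithm and its Guarantees

After one pull of each arm, we discard the arms with $g_i(1)=0$, since they are identically zero. We restrict $W$ to the other coordinates, which does not increase its gap. If the restriction is zero, there is nothing to prove.

For each remaining arm, the algorithm keeps its capability, its current price and its previous price:
$$y_i=g_i(N_i),\qquad w_i=\frac{N_i}{g_i(N_i)},\qquad u_i=\frac{N_i-1}{g_i(N_i-1)},$$
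where $u_i=0$ if $N_i=1$. On $\mathcal A$ prices never fall. In particular $u_i\le w_i$, so the function
$$C(z)=\sum_i\big[u_i\min(z_i,y_i)+w_i(z_i-y_i)_+\big]$$
is convex.

The algorithm repeatedly computes the cheapest plan for reaching a target $v$. This plan can change completely after one pull, so the algorithm does not follow it directly. It records the plan's unmet requests in a ledger $q$, and pulls an arm when the requests for it have accumulated to its current capability.

> **Algorithm 1.**
>
> 1. Pull each arm once. Set $q=0$, $\sigma=0$ and $v=W(y)$. Then repeat Steps 2–5.
> 2. Let $z$ minimize $C(z)$ subject to $\widehat W(z)\ge v$. Put $d=(z-y)_+$.
> 3. Let $\delta$ be the largest number in $[0,1-\sigma]$ with $q+\delta d\le y$. Set $q\leftarrow q+\delta d$ and $\sigma\leftarrow\sigma+\delta$.
> 4. If $\sigma=1$, end the current *phase*: set $v\leftarrow2v$ and $\sigma\leftarrow0$.
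> 5. Otherwise, pull an arm $i$ with $d_i>0$ and $q_i=y_i$, and update $N_i,y_i,w_i,u_i$.

The minimum in Step 2 exists because $C$ is coercive and the feasible set is closed and nonempty. The arm in Step 5 exists by the maximality of $\delta$. Each iteration solves one convex program. We make no claim about the cost of evaluating $\widehat W$ in general, although it is explicit when $W$ is concave or convex.

**Theorem 3.** *Let $W$ be any objective.*

*(a) On $\mathcal A$, Algorithm 1 has $\mathtt{CR}(T)\le\frac{24T}{T-k}\,\rho(W)$ for all $T>k$. In particular, $\mathtt{CR}(T)\le48\rho(W)$ for $T\ge2k$.*

*(b) On $\mathcal A$ with unknown noise $\gamma$, a deterministic anytime algorithm has $\mathtt{CR}(T)\le48\gamma\rho(W)$ for all $T\ge2k$.*

*(c) On $\mathcal M$, a deterministic anytime algorithm has $\mathtt{CR}(T)\le\rho(W)/(1-e^{-1+2k/T})$ for all $T>2k$.*

Part (a) is proved in Section 4.2. The other parts and the next two corollaries are proved in Appendix C.

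**Corollary 4.** *Given objectives $W_1,\dots,W_m$ and targets $\tau_1,\dots,\tau_m>0$, there is a deterministic anytime algorithm on $\mathcal A$ with the following property. If some allocation of $T\ge2k$ pulls meets every target, then after $T$ pulls $W_j(g(N))\ge\tau_j/(48\rho(W_j))$ for every $j$.*

**Corollary 5.** *Consider improving or single-peaked rewards, the objective $M_p(\mathtt{Rew}_1(N_1),\dots,\mathtt{Rew}_k(N_k))$, and $T\ge2k$. The optimal deterministic anytime ratio is $\Theta(1)$ for $p\le1/2$ and $\Theta(k^{2-1/p})$ for $1/2\le p\le1$.*

### 4.2 Proof of Theorem 3(a)

We first show that the algorithm keeps up with its target. We then show that the target keeps up with the optimum.

**Lemma 6.** *At all times, $\widehat W(y)\ge v/4$.*

*Proof.* This holds initially, and $y$ never decreases. It suffices to show that $\widehat W(y)\ge v/2$ at the end of a phase with target $v$.

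The values of $\delta$ in that phase sum to $1$. By concavity, the average $\bar z=\sum\delta z$ of its plans satisfies $\widehat W(\bar z)\ge v$. Each plan satisfies $z\le y+d$, where $y$ may be taken at the end of the phase. The ledger always satisfies $q\le y$, so
$$\bar z\le y+\sum\delta d\le y+q\le2y.$$
Hence $\widehat W(y)\ge v/2$. ∎

In particular, only finitely many phases end between two pulls.

Let $\Phi=\min\{C(z):\widehat W(z)\ge v\}$, evaluated in the current state. It is nonnegative, and doubling $v$ cannot decrease it.

**Lemma 7.** *A pull of arm $i$ in Step 5 increases $\Phi$ by at least $(w_i-u_i)y_i$, where these values are taken before the pull.*

*Proof.* Let $\widetilde C$ be $C$ with its $i$-th term replaced by $w_iz_i$. Wherever $z_i\ge y_i$,
$$\widetilde C(z)=C(z)+(w_i-u_i)y_i.$$
The current plan has $z_i>y_i$, so it is a local minimizer of $\widetilde C$ on $\{\widehat W\ge v\}$. Both the function and the set are convex, so it is a global minimizer. Thus $\min\widetilde C=\Phi+(w_i-u_i)y_i$.

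After the pull, both prices of arm $i$ are at least the old $w_i$, and the other terms of $C$ are unchanged. The new cost function is therefore at least $\widetilde C$ everywhere. ∎

**Lemma 8.** *Let $v^*$ and $w^*$ be the target and the prices just after pull $T>k$. Then $T-k\le3v^*\,\mathrm{Cost}(w^*)$.*

*Proof.* In every state up to that moment, $C(z)\le w^*\cdot z$. Since $\widehat W\ge W$, this gives
$$\Phi\le v\,\mathrm{Cost}(w^*).\tag{4}$$

Consider one of the $T-k$ pulls made in Step 5. Take all values just before it, and put $y_i^-=g_i(N_i-1)$. Then
$$1=N_i-(N_i-1)=w_iy_i-u_iy_i^-=(w_i-u_i)y_i+u_i(y_i-y_i^-).\tag{5}$$
By Lemma 7 and (4), the first terms on the right of (5) sum to at most $v^*\mathrm{Cost}(w^*)$ over all these pulls.

For the second term, note that $q_i=y_i^-$ at the previous pull of arm $i$. This also holds for its initial pull, when both are zero. Now $q_i=y_i$, and between the two pulls the price was $w_i\ge u_i$. Hence $u_i(y_i-y_i^-)$ is at most the sum of $\delta w_id_i$ over the iterations between these two pulls. Adding over all pulls, the second terms sum to at most
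$$\sum_{\text{iterations}}\delta\,w\cdot d\ \le\sum_{\text{iterations}}\delta\,\Phi\ \le\ \mathrm{Cost}(w^*)\Big(v^*+\frac{v^*}2+\cdots\Big)\ \le\ 2v^*\mathrm{Cost}(w^*).$$
Here we used $w\cdot d\le C(z)=\Phi$, then (4), and the fact that $\delta$ sums to at most $1$ in each phase. ∎

*Proof of Theorem 3(a).* Take the state just after pull $T$, and let $|n|\le T$. If $n_i\le N_i$, monotonicity gives $w_i^*g_i(n_i)\le N_i$. If $n_i>N_i$, diminishing average returns give $w_i^*g_i(n_i)\le n_i$. Thus $w^*\cdot g(n)\le2T$. By (1), Lemma 8 and Lemma 6,
$$W(g(n))\le\frac{2T}{\mathrm{Cost}(w^*)}\le\frac{6T}{T-k}\,v^*\le\frac{24T}{T-k}\,\widehat W(y)\le\frac{24T}{T-k}\,\rho(W)\,W(y).\qquad∎$$

### 4.3 Randomized Algorithms for Convex Objectives

**Theorem 9.** *For every convex objective $W$, a randomized anytime algorithm has $\mathtt{CR}(T)\le800\,\eta(W)$ on $\mathcal A$ for all $T\ge2k$.*

The algorithm explores a random sample of the arms. If the sample has little fast growth to offer, every useful arm in it is fully developed, and convexity gives the bound. Otherwise fast growth is plentiful, but it must be collected on arms that $W$ values *together*. The algorithm finds such arms by observing where its exploration spends time, and drawing a linear lower bound on $W$ that is biased toward that place. The proof is in Appendix D.

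### 4.4 Single-Peaked Bandits

Here the objective is the cumulative reward $\sum_i\mathtt{Rew}_i(N_i)$. Unlike in IMAB, the optimum may use many arms. Corollary 5 already gives the ratio $\Theta(k)$. The next theorem adds randomization, regret, and the long-run fairness property of [13].

**Theorem 10.** *For single-peaked rewards and $T\ge2k$, there is a deterministic anytime algorithm with $\mathtt{CR}(T)=O(k)$ and a randomized one with $\mathtt{CR}(T)=O(\sqrt k)$. Both orders are optimal. On every fixed instance, both algorithms satisfy $\mathtt{OPT}(T)-\mathtt{ALG}(T)=o(T)$, and they abandon an arm forever only after its reward has stopped increasing.*

**Corollary 11.** *For IMAB and any objective $W$, one randomized anytime algorithm is $O(\sqrt k)$-competitive for cumulative reward and $O(\rho(W))$-competitive for $W$, at every $T\ge6k$.*

The proofs are in Appendix E.

## 5 Conclusion and Future Work

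For deterministic algorithms, the cost of not knowing how arms improve is measured by how far the objective is from concave. The standard welfare functions that penalize disparity are concave, so they can be pursued at every horizon $T\ge2k$ with a loss independent of the number of arms.

Two questions remain. For exactly observed concave curves, our bounds differ by $O(\log k)$ when $W$ is neither concave nor geometrically convex, and we do not know whether this gap can be closed. We also do not characterize the randomized ratio of objectives that are neither convex nor concave.

## A Additional Preliminaries

**The envelope.** For $y>0$ we have $W(y)>0$ and
$$W(z)\le W(y)\max_i z_i/y_i\le W(y)\sum_i z_i/y_i.$$
So $\widehat W$ is finite and $\rho(W)\le k$. By its definition, $\widehat W$ is nondecreasing, homogeneous and superadditive, and hence concave.

By Carathéodory's theorem, $k+1$ summands suffice in the definition. Compactness then shows that $\widehat W$ is upper semicontinuous. It is also lower semicontinuous, because $y^n\to y$ implies $y^n\ge(1-\varepsilon)y$ for large $n$. Thus $\widehat W$ is an objective, and $\widehat W\le\rho(W)W$ extends to vectors with zero coordinates.

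**Examples of the gap.** A concave objective is superadditive, so it equals its envelope. A convex objective is subadditive, so its envelope is $\sum_i y_iW(\mathbf e_i)$. Hölder's inequality then gives $\rho(M_p)=k^{1-1/p}$ for $p\ge1$.

Let $W$ be the $m$-th smallest coordinate. The sum of the $m$ smallest coordinates is concave and lies between $W$ and $mW$, so $\rho\le m$. The $m$ vectors $\mathbf e_i+\sum_{j>m}\mathbf e_j$, for $i\le m$, each have value $1$, and so does their sum. Hence $\rho=m$.

**Geometric convexity.** If $W$ is convex, then $W(\sqrt{yy'})\le\frac12(tW(y)+W(y')/t)$ for all $t>0$. Optimizing over $t$ shows that $W$ is geometrically convex. Closure under sums follows from Cauchy–Schwarz, and the other closure properties are immediate.

**The hiding number.** Choose $\mu$ with $|\mu|=1$ and $W(\mu)=1/\rho$. Then $c=\sqrt\rho\,\mu$ satisfies (2). Conversely, $y=c/r$ in (2) gives $r\le\rho$. So $\sqrt\rho\le\eta\le\rho$.

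For the $\ell_p$ norm, the uniform vector $c_i=r/k$ gives $\|y\|_p\le(r/k)^{1-1/p}$. Hence $\eta\ge k^{(p-1)/(2p-1)}$. For any $c$ with $|c|=r\le k$, the largest $\lceil k/r\rceil\le2k/r$ coordinates sum to at least $1$. They support a vector $y\le c$ with $|y|=1$ and $\|y\|_p\ge(r/(2k))^{1-1/p}$. Hence $\eta\le(2k)^{(p-1)/(2p-1)}$.

## B Missing Proofs from Section 3

### B.1 Proof of Theorem 1

Suppose that $g_i(n)\ge n/w_i$ for all $i$ and all $n\le T$. Choose $z$ with $w\cdot z=T-k$ and $W(z)=(T-k)/\mathrm{Cost}(w)$. The allocation $n_i=\lceil w_iz_i\rceil$ is feasible and has $g(n)\ge z$. With (1), this gives, for every $y>0$,
$$\mathtt{OPT}(T)\ge\frac{T-k}{\mathrm{Cost}(w)}\ge\frac{T-k}{w\cdot y}\,\widehat W(y).\tag{6}$$

Fix $y>0$. In each part we run the algorithm, let $N$ be its final allocation, and then choose curves consistent with everything it saw. The algorithm is deterministic, so it makes the same pulls on those curves. Taking the supremum over $y$ completes each part. By choosing $y$ small and freezing the curves after $T$ pulls, we can keep all values in $[0,1]$.

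**(a)** Report $y_i$ on every pull of arm $i$. Then set $g_i(n)=y_i\max\{1,n/(N_i+1)\}$ for $n\ge1$. These curves lie in $\mathcal A$, and $\mathtt{ALG}(T)\le W(y)$. Apply (6) with $w_i=(N_i+1)/y_i$. Since $w\cdot y=T+k$, we get $\mathtt{OPT}(T)\ge\widehat W(y)/3$.

**(b)** Make the same reports, and for $n\ge1$ set
$$g_i(n)=y_i\Big(\frac1\gamma+\Big(1-\frac1\gamma\Big)\frac n{N_i+1}\Big).$$
These curves lie in $\mathcal M$, and $g_i(n)\le y_i\le\gamma g_i(n)$ for $1\le n\le N_i$. Now argue as in (a), with each price divided by $1-1/\gamma$.

**(c)** Put $b=T/k$ and run the algorithm on $g_i(n)=y_i\ln(1+n/b)$. Then $\mathtt{ALG}(T)\le\ln(k+1)\,W(y)$. Beyond $N_i$, replace curve $i$ by its tangent at $N_i$. The result is concave, and its slope is everywhere at least $1/w_i$, where $w_i=(b+N_i)/y_i$. Since $w\cdot y=2T$, (6) gives $\mathtt{OPT}(T)\ge\widehat W(y)/4$.

**(d)** We have $1/\mathrm{Cost}(w)=\max_{|x|=1}W(x/w)$. Geometric convexity therefore implies
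$$\mathrm{Cost}(w)\,\mathrm{Cost}(w')\le\mathrm{Cost}(\sqrt{ww'})^2.\tag{7}$$
Let $a$ be a supergradient of $\widehat W$ at $y$. By homogeneity, $a\cdot y=\widehat W(y)$ and $a\cdot z\ge\widehat W(z)$ for all $z$. In particular $a\ge0$. Put
$$b_i=\frac T2\Big(\frac{a_iy_i}{\widehat W(y)}+\frac1k\Big),\qquad w_i'=\frac{b_i}{y_i}.$$
Then $|b|=T$ and $w'\ge Ta/(2\widehat W(y))$, so $\mathrm{Cost}(w')\ge T/(2\widehat W(y))$.

Run the algorithm on $g_i(n)=y_in/(b_i+n)$, so that $\mathtt{ALG}(T)\le W(y)$. Continue each curve along its tangent at $N_i$. The resulting prices are $w_i=(b_i+N_i)^2/(b_iy_i)$, and $\sqrt{ww'}\cdot y=2T$. By (1) and (7),
$$\mathrm{Cost}(w)\le\Big(\frac{2T}{\widehat W(y)}\Big)^2\cdot\frac{2\widehat W(y)}T=\frac{8T}{\widehat W(y)}.$$
The first inequality in (6) gives $\mathtt{OPT}(T)\ge\widehat W(y)/16$. ∎

### B.2 Proof of Theorem 2

Let $r$ and $c$ satisfy (2). The *null instance* has $g_i(n)=\min(n/T,c_i)$. Draw an arm $h$ with probability $c_h/r$ and change its curve to $n/T$. Then $\mathtt{OPT}(T)\ge W(\mathbf e_h)=1$.

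Fix the algorithm's random choices, and let $N$ be its allocation on the null instance. If $N_h\le c_hT$, the run is unchanged, and (2) bounds its value by $1/r$. The remaining event has probability
$$\frac1r\sum_{i:\,N_i>c_iT}c_i\le\frac1r.$$
On that event the value is at most $1$, because $W(y)\le|y|$. So the expected value is at most $2/r$. After averaging over the algorithm's random choices, this bound holds for some fixed $h$. ∎

## C Remaining Proofs from Section 4.1

**Proof of Theorem 3(b).** We repair each arm's observations online. Let $\tilde g(1)$ be the first observation. For $n\ge2$, let $\tilde g(n)$ be the point of the interval
$$\Big[\tilde g(n-1),\ \tfrac n{n-1}\tilde g(n-1)\Big]$$
closest to the $n$-th observation. Then $\tilde g\in\mathcal A$.

We claim by induction that $g\le\tilde g\le\gamma g$. The upper end of the interval is at least $\frac n{n-1}g(n-1)\ge g(n)$. Its lower end is at most $\gamma g(n-1)\le\gamma g(n)$. So the projection keeps the observation within $[g(n),\gamma g(n)]$. Running Algorithm 1 on $\tilde g$ therefore loses at most an extra factor $\gamma$. ∎

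**Proof of Theorem 3(c).** Interpolate the curves linearly. Then $H(x)=\widehat W(g(x))$ is concave and nondecreasing on $\mathbb R_+^k$. Start from $x^0=0$. Given $x^s$, pull arms until $N_i=\lceil x_i^s\rceil+1$ for all $i$. This reveals $H(x^s+d)$ for every $d\ge0$ with $|d|=1$. Let $x^{s+1}$ be the best such point.

Let $n$ be an optimal allocation, with $|n|=T$. The choice $d=n/T$ shows that
$$H(x^{s+1})\ge H\big((1-\tfrac1T)x^s+\tfrac1Tn\big)\ge(1-\tfrac1T)H(x^s)+\tfrac1TH(n).$$
Hence $H(x^s)\ge(1-e^{-s/T})\,\mathtt{OPT}(T)$. Since $|x^s|=s$, we have $N\ge x^s$ after at most $s+2k$ pulls. Take $s=T-2k$ and use $W\ge\widehat W/\rho(W)$. ∎

**Proof of Corollary 4.** Run Algorithm 1 on the concave objective $\min_j\widehat W_j/\tau_j$. Its optimum is at least $1$, so $\widehat W_j(g(N))\ge\tau_j/48$ for every $j$. ∎

**Proof of Corollary 5.** By (3), the curves $g_i=\sqrt{\mathtt{Rew}_i}$ lie in $\mathcal A$. The objective equals $M_{2p}(g(N))^2$. Theorem 3(a) gives the ratio $(48\rho(M_{2p}))^2$, which has the claimed order.

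For the lower bound, let $1/2\le p\le1$. As in [13], run the algorithm on $f_i(n)=\min(n/T,1/k)$. Some arm is pulled at most $T/k$ times, and we change its curve to $\min(n/T,1)$. The run is unchanged and every collected reward is at most $1/k$, so the algorithm has $M_p\le M_1\le T/k^2$. Pulling only the changed arm gives $M_p\ge k^{-1/p}T/2$. ∎

## D Proof of Theorem 9

**The subroutine Merge.** Suppose each arm in a set $S$ has a nonincreasing list of *keys*, and its $n$-th pull reveals its $n$-th key. Every arm has already been pulled once. A step of Merge selects the largest key at the head of a list and removes it, breaking ties by arm index. It then pulls that arm if the arm's next key is still unknown. If $S$ is empty, the step does nothing.

Each step uses at most one pull, and keys are selected in nonincreasing order. An arm selected $m$ times has been pulled at least $m$ times. A new call to Merge restarts from the beginning of every list and reuses old observations.

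**A distribution over linear lower bounds.** Let $P=\{a\ge0:a\cdot y\le W(y)\text{ for all }y\}$. This set is compact, and $W(y)=\max_{a\in P}a\cdot y$ because $W$ is the restriction of a monotone norm. Put
$$r=1.01\,\eta(W),\qquad \lambda=\frac1{2r},\qquad \alpha=\frac1{4r}.$$

For any probability vector $\mu$, condition (2) fails for $c=r\mu$. So there are $y\le r\mu$ with $|y|\le1$ and $a\in P$ with $a\cdot y>1/r$. It follows that
$$r\sum_i\mu_i(a_i-\lambda)_+\ge a\cdot y-\lambda|y|\ge\frac1{2r}.$$
Apply the minimax theorem to the simplex and the convex hull of the vectors $((a_i-\lambda)_+)_i$, $a\in P$. This yields a finitely supported distribution $\nu$ on $P$ such that
$$\beta_i:=\mathbb E_{a\sim\nu}(a_i-\lambda)_+\ge\frac1{2r^2}\qquad\text{for all }i.$$
Define the distributions $\nu_i(a)=\nu(a)(a_i-\lambda)_+/\beta_i$.

> **Algorithm 2.** Pull each arm once. For $B=1,2,4,\dots$, run the following epoch, padded with arbitrary pulls to length $3B$.
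>
> 1. Put each arm in $S$ independently with probability $\alpha$. Run $2B$ steps of Merge on $S$ with keys $g_i(n)/n$.
> 2. If $S\ne\emptyset$, let $I$ be the arm selected at a uniformly random one of the first $B$ steps. Draw $a\sim\nu_I$. Run $B$ steps of Merge on all arms with keys $a_ig_i(n)/n$.

**Lemma 12.** *At the end of epoch $B$, $\mathbb E\,W(g(N))\ge\mathtt{OPT}(B)/(32r)$.*

*Proof.* Let $n^*$ attain $v=\mathtt{OPT}(B)$, and put $\theta=v/(2B)$. Call a key $g_i(n)/n$ *good* if it is at least $\theta$. Let $\ell_i\le\infty$ be the number of good keys of arm $i$. Let $E$ be the event $\ell(S)\ge B$.

*Case 1: $\Pr(E)<1/2$.* Let $J=\{i:n_i^*\le\ell_i\}$, and let $z$ equal $g(n^*)$ on $J$ and zero elsewhere. The coordinates of $g(n^*)$ outside $J$ sum to at most $\theta B$. By subadditivity, $W(z)\ge v/2$.

Fix $i\in J$. By independence, with probability at least $\alpha/2$ we have both $i\in S$ and $\ell(S\setminus\{i\})<B$. Good keys are selected first, so Step 1 then selects arm $i$ at least $\min(\ell_i,B)\ge n_i^*$ times. Thus $\mathbb E\,g(N)\ge\alpha z/2$. Jensen's inequality gives $\mathbb E\,W(g(N))\ge\alpha v/4=v/(16r)$.

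*Case 2: $\Pr(E)\ge1/2$.* On $E$ the first $B$ selected keys are good. Hence $\pi_i:=\Pr(E,\,I=i)\le\alpha\ell_i/B$. The probability that $E$ occurs and a given $a$ is drawn equals $\nu(a)Z(a)$, where
$$Z(a)=\sum_i\pi_i(a_i-\lambda)_+/\beta_i.$$
The vectors with $Z(a)<1/4$ contribute at most $1/4$ to $\Pr(E)$. So with probability at least $1/4$, a vector with $Z(a)\ge1/4$ is drawn.

Fix such an $a$, and let $A=\{i:a_i>\lambda\}$. Then
$$\frac14\le Z(a)\le\frac{2r^2\alpha}B\sum_{i\in A}\ell_ia_i,\qquad\text{so}\qquad\sum_{i\in A}\ell_ia_i\ge\lambda B.$$
Choose an integer allocation $x\le\ell$, supported on $A$, with $|x|=\min(B,\ell(A))$. If $|x|=B$, then $a\cdot x\ge\lambda B$ by the definition of $A$. Otherwise $x=\ell$ on $A$, and the display gives the same bound. Therefore $a\cdot g(x)\ge\theta\lambda B=v/(4r)$.

Let $\kappa$ be the last key selected in Step 2. An arm selected $m_i$ times has $a_ig_i(N_i)\ge\kappa m_i$, so $a\cdot g(N)\ge\kappa B$. Every unselected key is at most $\kappa$, so $a_ig_i(x_i)\le a_ig_i(N_i)+\kappa x_i$ for all $i$. Summing gives $a\cdot g(x)\le2a\cdot g(N)\le2W(g(N))$. Thus $W(g(N))\ge v/(8r)$ with probability at least $1/4$. ∎

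*Proof of Theorem 9.* Let $T\ge2k$. If no epoch is complete, then $T<k+3$, so $T\le4$ and $\mathtt{OPT}(T)\le4W(g(\mathbf 1))\le4\,\mathtt{ALG}(T)$.

Otherwise the last complete epoch satisfies $k+3(4B-1)>T$, so $B\ge T/24$. Let $n$ be optimal for horizon $T$, and put $x_i=\lfloor n_iB/T\rfloor$. For curves in $\mathcal A$,
$$g_i(n_i)\le\frac TB\,g_i(x_i+1)\le24\big(g_i(x_i)+g_i(1)\big).$$
Subadditivity and Lemma 12 now give
$$\mathtt{OPT}(T)\le24\big(\mathtt{OPT}(B)+W(g(\mathbf 1))\big)\le24(32r+1)\,\mathbb E[\mathtt{ALG}(T)]\le800\,\eta(W)\,\mathbb E[\mathtt{ALG}(T)].\qquad∎$$

## E Proofs from Section 4.4

In this appendix $\mathtt{ALG}$ and $\mathtt{OPT}$ refer to cumulative reward. Let $D_i(n)=(f_i(n)-f_i(n-1))_+$. For a single-peaked function, $D_i$ is nonincreasing, $\sum_nD_i(n)\le1$, and
$$f_i(n)\le f_i(m)+(n-m)D_i(m)\qquad\text{for }n\ge m\ge1.\tag{8}$$

> **Algorithm 3** (parameter $\alpha$). Pull each arm once. Put each arm in $S$ independently with probability $\alpha$, and start one call to Merge on $S$ with keys $f_i(n)/n$. In round $s=1,2,\dots$:
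>
> 1. Choose an arm $j\in[k]$ maximizing $U_j=f_j(N_j)+sD_j(N_j)$. Call the round *settled* if $f_j(N_j)\ge U_j/2$.
> 2. Pull $j$. If the round is not settled, also perform one step of Merge.

The deterministic algorithm uses $\alpha=1$, and the randomized one uses $\alpha=k^{-1/2}$. We say that a round *credits* the reward $f_j(N_j)$ from Step 1. This reward has already been collected. Different rounds credit different pulls, because $N_j$ increases in Step 2.

### E.1 Proof of Theorem 10

**Competitive ratio.** If $T<16$, then (3) gives $\mathtt{OPT}(T)\le T^2\max_if_i(1)\le256\,\mathtt{ALG}(T)$. So assume $T\ge16$, and put $v=\mathtt{OPT}(T)$ and $B=\lfloor T/16\rfloor\ge T/32$. The first $4B$ rounds end within $k+8B\le T$ pulls.

Let $G$ be the sum of the rewards whose keys would be selected in the first $2B$ steps of Merge. It is determined by $S$, and $G\le v$. We first show that
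$$\mathtt{ALG}(T)\ge G/2049.\tag{9}$$
If at least $2B$ of the first $4B$ rounds are unsettled, then $\mathtt{ALG}(T)\ge G$. Otherwise at least $B$ rounds with $B<s\le4B$ are settled. Let $U$ be the smallest winning index in these rounds. Their credits give $\mathtt{ALG}(T)\ge BU/2\ge TU/64$.

In the round attaining $U$ we have $T\le32s$. By (8), every reward $f_i(n)$ with $n\le T$ that is still uncollected in that round is at most $32U$. Hence $v\le\mathtt{ALG}(T)+32TU\le2049\,\mathtt{ALG}(T)$, which proves (9).

It remains to bound $\mathbb E\,G$. Put $\theta=v/(2T^2)$, and let $\ell_i$ be the number of keys of arm $i$ that are at least $\theta$. Every reward $f_i(n)$ with $\ell_i<n\le T$ is at most $\theta T$. Such rewards contribute at most $v/2$ to the optimum, so $\sum_i\mathtt{Rew}_i(\min(\ell_i,T))\ge v/2$.

*Case 1: $\Pr(\ell(S)\ge B)<1/2$.* As in Lemma 12, each arm is selected at least $\min(\ell_i,B)$ times with probability at least $\alpha/2$. By (3),
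$$\mathbb E\,G\ge\frac\alpha2\Big(\frac BT\Big)^2\sum_i\mathtt{Rew}_i(\min(\ell_i,T))\ge\frac{\alpha v}{2^{12}}.$$

*Case 2: $\Pr(\ell(S)\ge B)\ge1/2$.* By Markov's inequality, with probability at least $1/4$ we have both $\ell(S)\ge B$ and $|S|\le4\alpha k$. On this event the first $B$ selected keys are at least $\theta$. If $b_i$ of them belong to arm $i$, Cauchy–Schwarz gives
$$G\ge\frac\theta2\sum_{i\in S}b_i^2\ge\frac{\theta B^2}{8\alpha k}.$$
Hence $\mathbb E\,G\ge v/(2^{16}\alpha k)$.

With (9), the ratio is $O(1/\alpha+\alpha k)$, which gives both upper bounds. The deterministic lower bound is Corollary 5 with $p=1$. The randomized one is the theorem of [4] that every randomized algorithm has ratio at least $\sqrt k/3$ for cumulative reward in IMAB; [9] states it for all $k,T\ge1$. Those instances are single-peaked.

**No improving arm is abandoned.** Suppose arm $i$ is pulled finitely often and $D_i(N_i)>0$ at its final count. Then $U_i$ grows linearly in $s$. Some arm $j$ wins infinitely many rounds, so $D_j(N_j)\to0$ and $U_j=o(s)$. This contradicts the choice in Step 1.

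**Regret.** Fix the instance and $S$, and let $L=\max_i\lim_nf_i(n)$. For each $\varepsilon>0$, only finitely many rewards exceed $L+\varepsilon$. Thus $\mathtt{OPT}(T)\le LT+o(T)$, and we may assume $L>0$. Fix $0<\varepsilon<L/3$.

Consider an arm with limit $L$. If it is pulled infinitely often, its current reward tends to $L$. Otherwise it has stopped increasing, so its final reward is at least $L$. In either case the winning index is at least $L-\varepsilon$ in all but finitely many rounds.

Call a round *exploratory* if $sD_j(N_j)>\varepsilon$. Within the first $T$ pulls, exploratory rounds correspond to distinct pairs $(j,n)$ with $D_j(n)>\varepsilon/T$. Each $D_j$ is nonincreasing and summable, so $nD_j(n)\to0$. There are therefore $o(T)$ such pairs.

With finitely many exceptions, every other round has $f_j(N_j)\ge L-2\varepsilon\ge sD_j(N_j)$. Such a round is settled, uses one pull, and credits at least $L-2\varepsilon$. Hence $\mathtt{ALG}(T)\ge(L-2\varepsilon)(T-o(T))$. Since $\varepsilon$ is arbitrary, the regret is $o(T)$ for each of the finitely many sets $S$. ∎

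### E.2 Proof of Corollary 11

Alternate between the pulls of Algorithm 1 and those of Algorithm 3, giving each algorithm its own counters. The true count of an arm is the sum of its two counters. So every observation that either algorithm needs is available, and both objectives are at least their simulated values.

By time $T\ge6k$, each algorithm has made at least $\lfloor T/2\rfloor\ge2k$ pulls. If $|n|\le T$, the allocation $(\lceil n_i/4\rceil)_i$ uses at most $T/4+k\le\lfloor T/2\rfloor$ pulls. By (3), it keeps at least $1/4$ of each capability and $1/16$ of each cumulative reward. Theorems 3(a) and 10 now give the two bounds. ∎
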